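# Higher-order interactions attainable by gradient maps in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density on $\mathbb R^m$ has distortion at most $\epsilon$ if it is sent to the standard normal density by a gradient map $\nabla\psi$ with $\|\nabla^2\psi-I\|\le\epsilon$ everywhere. We study the cumulants of such densities uniformly in $m$, measuring a tensor by the largest operator norm of its matrix unfoldings. Every symmetric tensor of order three whose norm is below an absolute constant is the third cumulant of such a density with mean zero and identity covariance. The least distortion needed equals that norm up to absolute constants. For the cumulants up to any fixed order, the same holds with a power of $\log m$ in the smallness condition and in the upper bound. By contrast, a perturbation that depends linearly on the $k$-th cumulant must lose a factor of order $m^{(k-2)/2}$. For general orders we prove a Lusin-type theorem: a polynomial of fixed degree whose Hessian has mean square operator norm at most one agrees, with high Gaussian probability, with a function whose Hessian is polylogarithmically bounded everywhere.

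*Keywords*: convex function, cumulant tensor, gradient representation, Lipschitz approximation, moment problem, three-dimensional interaction.

## 1 Introduction

This paper asks how much non-normal dependence a well-conditioned gradient map can produce when the dimension is large.

The one-dimensional case is simple. Let $Y$ be standard normal and put $X=Y+\tau'(Y)$, where $|\tau''|\le\epsilon<1$. The third cumulant of $X$ is $3\mathrm E[\tau'''(Y)]+O(\epsilon^2)$. Taking $\tau$ to be a multiple of $\arctan$ shows that the attainable skewness has order $\epsilon$.

Sei (2006) modeled an $m$-dimensional vector by the equation $\nabla\psi(X)=Y$ with $\psi$ convex. His main application was three-dimensional interaction, and his Lemma 17 shows that any finite list of cumulants is reached, to first order, by perturbing $|x|^2/2$. That lemma does not say how far the perturbation can go before convexity is lost. There are about $m^3/6$ third cumulants, and all of them share one constraint on the Hessian. Which lists of cumulants are compatible with this constraint?

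Near the normal distribution, the answer is governed by the spectral norms of the matrix unfoldings of the cumulant tensors. The Poincaré inequality forces these norms to be small. We prove that this is the only obstruction, up to absolute constants for the third cumulant and up to powers of $\log m$ for any fixed number of cumulants (Theorem 2). The cumulants are matched exactly. Bounds of this quality cannot come from a perturbation that is linear in the cumulants, or from ridge functions controlled term by term (Proposition 4).

We now describe earlier work. With no condition on the distribution, every symmetric tensor is the third cumulant of a standardized vector; see Cortés Oyarce & Petrache (2026, Lemma 4.3). In fixed dimension, polynomial gradient maps match cumulants order by order; see Zhang (2016), who follows Davie. Iterating the Poincaré inequality to bound moment tensors, as in our Lemma 6, is a known technique (Kothari & Steinhardt 2017).

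Two dimension-free results are closest to ours. Lust-Piquard & Pisier (1991) and Haagerup & Musat (2007) give bounded matrix-valued functions with prescribed linear coefficients. For the third cumulant we need such a function to be a Hessian, which spectral truncation does not preserve. Ambrosio, Bruè & Trevisan (2018) prove a Lipschitz approximation theorem on Gaussian space. Its vector-valued form uses the Hilbert–Schmidt norm of the Jacobian, which can be $\sqrt m$ times the operator norm used in our Theorem 3.

Two ideas in the proofs are borrowed. The counting argument in Lemma 9 comes from the proof of the dual Sudakov inequality, applied to Gaussian chaos by Latała (2006). The pairing of a determinant barrier with a matrix-weighted Poincaré inequality in Section 5 is an idea we recall from work of Akbas & Sra (2026) on the matrix Spencer conjecture. We cite that work from memory and prove the inequality that we use. The general theory of such weights is in Cordero-Erausquin (2019).

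Section 2 states the results. Section 3 reduces the moment problem to an approximation problem, which is solved for all orders in Section 4 and without logarithms for order three in Section 5. Section 6 is a discussion, and the weighted inequality is proved in the Appendix.

## 2 Attainable cumulants

### 2.1 Notation

Throughout, $Y$ is a standard normal vector in $\mathbb R^m$, and $S^k$ is the space of symmetric tensors of order $k$. The Euclidean norm of a vector, matrix or tensor is $|T|$. Contraction with $v$ is written $T[v]$.

We call the indices of a tensor its *legs*. Splitting the legs into two nonempty groups gives a matrix, called an *unfolding*. For a tensor of order at least two, put
$$\|T\|=\text{the largest operator norm of an unfolding of }T .$$
For a matrix this is the operator norm. For $T\in S^3$,
$$\|T\|^2=\sup_{|v|=1}|T[v]|^2=\Big\|\sum_i T[e_i]^2\Big\| .$$

The Hermite tensors are defined by $e^{u^\top y-|u|^2/2}=\sum_k\langle u^{\otimes k},\mathrm{He}_k(y)\rangle/k!$. They satisfy $\mathrm E\langle\alpha,\mathrm{He}_k(Y)\rangle^2\le k!\,|\alpha|^2$. If $Y=n^{-1/2}(Y_1+\dots+Y_n)$ with independent standard normal $Y_i$, and $a=\sum a_i$, then
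$$\mathrm E[\mathrm{He}_{a_1}(Y_1)\otimes\dots\otimes\mathrm{He}_{a_n}(Y_n)\mid Y]=n^{-a/2}\,\mathrm{He}_a(Y).\tag{1}$$

For a scalar or vector function $\tau$, put $H_k(\tau)=\mathrm E[\tau(Y)\otimes\mathrm{He}_k(Y)]$. This is the Gaussian mean of the distributional derivative $\nabla^k\tau$. For scalar $\tau$, the Lipschitz constant of $\nabla\tau$ is denoted by $[\tau]$. The $k$-th cumulant tensor of $X$ is $\kappa_k(X)$.

### 2.2 The main theorems

**Definition 1** (distortion). Let $0\le\epsilon<1$. A random vector $X$ has *distortion at most* $\epsilon$ if $\nabla\psi(X)$ is standard normal for some $\psi\in \mathrm C^2(\mathbb R^m)$ with $\sup_x\|\nabla^2\psi(x)-I\|\le\epsilon$. □

Such a $\psi$ is strongly convex, so $\nabla\psi$ is the gradient representation in the sense of Sei (2006).

**Theorem 2.** For each $K\ge3$ there is a constant $C=C(K)$ with the following properties for all $m\ge1$. Put
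$$\lambda=C\quad\text{if }K=3,\qquad \lambda=C(\log 3m)^{C}\quad\text{if }K\ge4 .$$

(i) If $X$ has distortion at most $\epsilon\le1/2$, then $\|\kappa_k(X)\|\le C\epsilon$ for $3\le k\le K$.

(ii) Let $T_k\in S^k$ for $3\le k\le K$, and put $r=\max_k\|T_k\|$. If $\lambda r\le1/2$, there is a vector $X$ of distortion at most $\lambda r$ with mean zero, covariance $I$ and $\kappa_k(X)=T_k$ for $3\le k\le K$. □

The case $K\ge4$ rests on the following theorem.

**Theorem 3.** For each $K\ge2$ there is $C=C(K)$ such that the following holds for all $m\ge1$ and $0<\delta\le1/4$.

(i) Let $f:\mathbb R^m\to\mathbb R^m$ be a polynomial map of degree at most $K$ with $\mathrm E\|\nabla f(Y)\|^2\le1$. Outside a set of Gaussian measure at most $\delta$, it agrees with a map on $\mathbb R^m$ of Lipschitz constant at most $C\log^C(m/\delta)$.

(ii) Let $\tau$ be a real polynomial of degree at most $K$. Assume either $\mathrm E\|\nabla^2\tau(Y)\|^2\le1$ or $\max_{2\le k\le K}\|H_k(\tau)\|\le1$. Then there is a function $\sigma$ on $\mathbb R^m$ with $[\sigma]\le C\log^C(m/\delta)$ such that $\sigma=\tau$ and $\nabla\sigma=\nabla\tau$ outside a set of Gaussian measure at most $\delta$. □

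In particular, suppose that the root mean square of $\|\nabla^2\tau(Y)\|$ is less than $1/(C\log^C(m/\delta))$. Then the polynomial map $y+\nabla\tau(y)$ agrees with the gradient of a strongly convex function with probability at least $1-\delta$.

### 2.3 Examples and limitations

**Example 1** (Overlapping triples). Take a family of triples of indices in which each pair occurs at most once and each index occurs exactly $d$ times. Put $T_{ijk}=\pm t$ on these triples, symmetrically and with arbitrary signs, and $T_{ijk}=0$ otherwise. The matrices $T[e_i]$ are mutually orthogonal, so $\|T\|=|t|\sqrt{2d}$. The largest interaction strength attainable with distortion $1/2$ therefore has order $d^{-1/2}$, whatever $m$ is. Adding one three-variable perturbation per triple and using the triangle inequality guarantees only order $d^{-1}$. □

**Example 2** (Normalized sums). Let $X$ have mean zero and covariance $I$, and satisfy a Poincaré inequality with constant $P$. By Lemma 6 below, the normalized sum of $n$ independent copies of $X$ has $\|\kappa_3\|\le CP^{3/2}n^{-1/2}$. Once $n$ exceeds an absolute multiple of $P^3$, its first three moments are exactly those of a vector of distortion $O(P^{3/2}n^{-1/2})$. □

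Part (i) of the next proposition concerns the first-order behavior of g-flat models with one parameter per cumulant. Part (ii) concerns the ridge perturbations of Sei (2006). Part (iii) shows that the smallness condition in Theorem 2 is needed.

**Proposition 4.** (i) Let $k\ge3$, and let $T\mapsto\tau_T\in \mathrm C^2$ be linear on $S^k$, with $H_k(\tau_T)=T$ and $[\tau_T]\le L\|T\|$. Then $L\ge c_km^{(k-2)/2}$, where $c_k>0$ depends only on $k$.

There are also absolute constants $c,s_0>0$ and, for each $m$, a tensor $T_*\in S^3$ with $\|T_*\|\le1$ such that the following hold.

(ii) Let $\tau(y)=\sum_jf_j(v_j^\top y)$ with unit vectors $v_j$ and $\sum_j\|f_j''\|_\infty v_jv_j^\top\preceq LI$. If $H_3(\tau)=T_*$, then $L\ge c\sqrt m$.

(iii) If $X=F(Y)$ has mean zero, covariance $I$ and third cumulant $s_0T_*$, then $F$ is not $\sqrt m$-Lipschitz.

*Proof.* (i) Let $B_{ij}(y)$ be the symmetrization of $e_i\otimes e_j\otimes\mathrm{He}_{k-2}(y)$. We have $H_k(\tau)=\mathrm E[\nabla^2\tau\otimes\mathrm{He}_{k-2}]$. Taking the trace of the identity map $T\mapsto H_k(\tau_T)$ gives
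$$\frac{m^k}{k!}\le\dim S^k=\sum_{i,j}\mathrm E\Big[\partial_{ij}\tau_T(Y)\big|_{T=B_{ij}(Y)}\Big]\le Lm^2\,\mathrm E|\mathrm{He}_{k-2}(Y)|\le L\sqrt{(k-2)!}\;m^{(k+2)/2}.$$

To construct $T_*$, symmetrize an $m\times m\times m$ array of independent standard normal variables and divide by a large absolute multiple of $m$. The usual net bounds for Gaussian matrices and tensors show that, with positive probability,
$$\|T_*\|\le1,\qquad |T_*|^2\ge c'm,\qquad |T_*[v,v,v]|\le Cm^{-1/2}|v|^3\quad\text{for all }v.$$

(ii) We have $H_3(\tau)=\sum_ja_jv_j^{\otimes3}$ with $|a_j|\le\|f_j''\|_\infty$, so $\sum_j|a_j|\le Lm$. Pairing with $T_*$ gives $c'm\le CL\sqrt m$.

(iii) If $F$ is $\sqrt m$-Lipschitz, Gaussian concentration gives $\mathrm E|X|^3\le Cm^{3/2}$. Then $s_0c'm\le\mathrm E\,T_*[X,X,X]\le C'm$, which fails for large $s_0$. □

## 3 Perturbation of cumulants

In this section constants depend only on the orders of the tensors.

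### 3.1 Bounds on unfoldings

**Lemma 5.** Let $f:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz with $\mathrm E\|\nabla f(Y)\|^2<\infty$. For $j\ge1$,
$$\|H_j(f)\|\le C(\mathrm E\|\nabla f(Y)\|^2)^{1/2}.$$
In particular, $\|H_k(\tau)\|\le C(\mathrm E\|\nabla^2\tau(Y)\|^2)^{1/2}$ for scalar $\tau$ and $k\ge2$.

*Proof.* The tensor $H_j(f)=\mathrm E[\nabla f\otimes\mathrm{He}_{j-1}]$ is symmetric in its last $j$ legs. In any unfolding we may therefore assume that the two legs of $\nabla f$ lie in different groups, together with $a$ and $b$ further legs. By (1), with $Y=(Y_1+Y_2)/\sqrt2$,
$$\langle H_j(f),\alpha\otimes\beta\rangle=2^{(a+b)/2}\,\mathrm E\big\langle\alpha[\mathrm{He}_a(Y_1)],\,\nabla f(Y)\,\beta[\mathrm{He}_b(Y_2)]\big\rangle .$$
The Cauchy–Schwarz inequality and the independence of $Y_1,Y_2$ finish the proof. □

**Lemma 6.** If $\mathrm{Var}\,u(X)\le\mathrm E|\nabla u(X)|^2$ for all smooth $u$, then $\|\kappa_k(X)\|\le C$ for $k\ge2$.

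*Proof.* Let $\Lambda$ be the cumulant generating function, which is finite near $0$. Define the Appell tensors $P_j$ by $e^{u^\top x-\Lambda(u)}=\sum_j\langle u^{\otimes j},P_j(x)\rangle/j!$. For $j\ge1$ and $\alpha\in S^j$,
$$\mathrm EP_j(X)=0,\qquad \partial_i\langle\alpha,P_j\rangle=j\langle\alpha[e_i],P_{j-1}\rangle .$$
Induction gives $\mathrm E\langle\alpha,P_j(X)\rangle^2\le j!^2|\alpha|^2$. Hence the matrix $\mathrm E[P_a\otimes P_b]$ has operator norm at most $a!\,b!$.

The generating function of these matrices is $\exp(\Lambda(u+v)-\Lambda(u)-\Lambda(v))$. So $\mathrm E[P_a\otimes P_b]$ is a sum of products of cumulants, over the partitions of the $a+b$ legs in which every block meets both groups. The one-block term is the unfolding of $\kappa_{a+b}$. Each other term is, up to permutations of rows and columns, a Kronecker product of unfoldings of lower cumulants. The claim follows by induction on $a+b$. □

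Write $H(\tau)=(H_k(\tau))_{k=2}^K$ and
$$\mathcal K(\tau)=\Big(\tfrac1k\{\kappa_k(Y+\nabla\tau(Y))-\kappa_k(Y)\}\Big)_{k=2}^K .$$
The norm of such a list is the maximum of the norms of its members.

**Lemma 7.** There is $C_0=C_0(K)\ge1$ such that, if $[\tau],[\sigma]\le1$,
$$\|\mathcal K(\tau+\sigma)-\mathcal K(\tau)-H(\sigma)\|\le C_0([\tau]+[\sigma])[\sigma].$$

*Proof.* The map $(s,t)\mapsto\mathcal K(s\tau+t\sigma)$ is a polynomial of degree at most $K$. On $[-1,1]^2$ it involves only $3$-Lipschitz images of $Y$. By the Gaussian Poincaré inequality and Lemma 6, it is bounded there by a constant. Its coefficients are therefore bounded too.

The joint cumulant of $\nabla\sigma(Y)$ with $k-1$ copies of $Y$ is $\mathrm E[\nabla\sigma\otimes\mathrm{He}_{k-1}]=H_k(\sigma)$. So the coefficient of $t$ is $H(\sigma)$. Apply these facts to $\tau/[\tau]$ and $\sigma/[\sigma]$ at $(s,t)=([\tau],[\sigma])$. An affine function has no effect on $\mathcal K$ and is replaced by zero. □

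### 3.2 Reduction to an approximation problem

**Proposition 8.** Let $T=(T_k)_{k=2}^K$, with $T_k\in S^k$ and $\|T\|\le1$. There is a smooth $\sigma$ with
$$[\sigma]\le\lambda_0,\qquad \|H(\sigma)-T\|\le1/4 .$$
Here $\lambda_0\ge1$ is an absolute constant if $K=3$, and $\lambda_0=C(\log3m)^C$ in general.

This is proved in Subsection 4.3 and Section 5. It is enough to find $\sigma$ with Lipschitz gradient and error $1/8$. Indeed, convolution with a narrow normal density does not increase $[\sigma]$ and changes $H(\sigma)$ arbitrarily little.

*Proof of Theorem 2.* (i) In distribution, $X=\nabla\psi^*(Y)=Y+\nabla\tau(Y)$, where $\psi^*$ is the Legendre transform and $[\tau]\le2\epsilon$. Apply Lemmas 5 and 7.

(ii) Take $\lambda\ge8C_0\lambda_0^2$ and put $T=(0,T_3/3,\dots,T_K/K)$. Starting from $\tau_0=0$, we construct $\tau_n$ with
$$\|T-\mathcal K(\tau_n)\|\le2^{-n}r .$$
Given $\tau_n$, Proposition 8 and scaling provide a smooth $\sigma_n$ with $[\sigma_n]\le2^{-n}\lambda_0r$ such that $H(\sigma_n)$ is within $2^{-n}r/4$ of $T-\mathcal K(\tau_n)$. Subtract an affine function so that $\sigma_n(0)=0$ and $\mathrm E\nabla\sigma_n(Y)=0$, and put $\tau_{n+1}=\tau_n+\sigma_n$.

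We have $[\tau_n]+[\sigma_n]\le2\lambda_0r\le1/4$. Lemma 7 bounds the new residual by
$$2^{-n}r\,(1/4+2C_0\lambda_0^2r)\le2^{-n-1}r .$$
The Hessians converge uniformly, so the limit $\tau$ is $\mathrm C^2$. It satisfies $[\tau]\le2\lambda_0r$ and $\mathcal K(\tau)=T$. Thus $X=Y+\nabla\tau(Y)$ has the required mean and cumulants. Its potential $\psi=(|y|^2/2+\tau)^*$ is $\mathrm C^2$, and $\|\nabla^2\psi-I\|\le4\lambda_0r\le\lambda r$. □

## 4 Modification of polynomials

The set where the Hessian of a polynomial is small need not be convex. Two typical points may be joined by a segment on which the Hessian is very large. We therefore compare the two points directly, by a Gaussian width estimate.

Put $\ell=\log(m/\delta)$. In this section $a\lesssim b$ means $a\le C\ell^Cb$ with $C=C(K)$. The letter $G$ denotes a standard normal vector of the appropriate dimension.

### 4.1 A self-bounding estimate of the Gaussian width

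For a bounded set $S\subset\mathbb R^m$, put $\omega(S)=\mathrm E\sup_{v\in S}v^\top G$. Let $N(S,\eta)$ be its covering number by balls of radius $\eta$. We use the consequence of Dudley's inequality that
$$\omega(S)\le C\log(2m)\,\sup_{\eta>0}\eta\sqrt{\log N(S,\eta)}\tag{2}$$
(Vershynin 2018, Theorem 8.1.13). For a matrix $M$, Jensen's inequality gives
$$\mathrm E\sup_{v\in S}v^\top MG\le\|M\|\,\omega(S).\tag{3}$$

**Lemma 9.** Let $w:\mathbb R^n\to\mathbb R^m$ be continuous. Let $D$ be a nonempty subset of a ball of radius $\rho\ge1$, with $|w|\le a$ on $D$. Suppose that, for every $v\in D$ and $0<t\le1$, we can write
$$w(v+tG)-w(v)=\xi+\zeta,$$
where $\xi,\zeta$ are functions of $G$ satisfying
$$\mathrm E|\xi|\le ta,\qquad \mathrm E\sup_{u\in S}u^\top\zeta\le t^2b\,\omega(S)\quad\text{for all bounded }S .$$
Then $\omega(w(D))\le C\log^2(3m)\,(\rho a+\rho^2b)$, with $C$ absolute.

*Proof.* Put $\omega=\omega(w(D))$ and $S=w(D)-w(D)$, so that $\omega(S)=2\omega$. Fix $t$. For $v\in D$, let $E_v$ be the set of values of $G$ for which
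$$|\xi|\le4ta\qquad\text{and}\qquad\sup_{u\in S}u^\top\zeta\le8t^2b\omega .$$
It has probability at least $1/2$ by Markov's inequality.

Suppose that $v+tE_v$ meets $v'+tE_{v'}$. Then $\Delta=w(v)-w(v')$ equals $\xi'-\xi+\zeta'-\zeta$ at the common point. Since $\pm\Delta\in S$, taking the inner product with $\Delta$ gives $|\Delta|^2\le8ta|\Delta|+16t^2b\omega$. Hence
$$|\Delta|\le t\Lambda,\qquad \Lambda:=8a+4\sqrt{b\omega}.$$

Let $v_0$ be the center of the ball. By the Cauchy–Schwarz inequality for the likelihood ratio, the normal law with mean $v_0$ and covariance $t^2I$ gives each set $v+tE_v$ mass at least $\frac14e^{-\rho^2/t^2}$. A subset of $w(D)$ with mutual distances greater than $t\Lambda$ therefore has at most $4e^{\rho^2/t^2}$ points. Consequently
$$N(w(D),t\Lambda)\le4e^{\rho^2/t^2}\qquad(0<t\le1).$$
One ball suffices for radii at least $\Lambda$. Now (2) gives $\omega\le C\log(2m)\rho(a+\sqrt{b\omega})$, and we solve for $\omega$. □

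### 4.2 Multilinear forms

Let $T$ have order $k$, with $2\le k\le K+1$ and $\|T\|\le1$. It need not be symmetric. For $J\subset[k]=\{1,\dots,k\}$, let $T_J(x)$ be the tensor obtained by contracting leg $i$ with $x_i\in\mathbb R^m$ for each $i\in J$. The full contraction is the scalar $q(x)=T_{[k]}(x)$, and its gradient in $x_i$ is $T_{[k]\setminus\{i\}}(x)$.

For matrices $M_i$ with at most $N$ rows and columns, and $p\ge1$, the tail bound for Gaussian series (Tropp 2012, Theorem 1.5) gives
$$\Big(\mathrm E\Big\|\sum_iG_iM_i\Big\|^p\Big)^{1/p}\le C\sqrt{p+\log N}\,\max\Big(\Big\|\sum_i M_iM_i^\top\Big\|,\Big\|\sum_i M_i^\top M_i\Big\|\Big)^{1/2}.$$
When one leg of a tensor is contracted with $G$, the two quantities on the right are squared norms of unfoldings of that tensor. Suppose now that $j$ legs of a tensor $S$ are contracted with independent standard normal vectors, and that at least two legs remain. Iteration gives
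$$(\mathrm E\|S[G_1,\dots,G_j]\|^p)^{1/p}\le C(p+\log m)^{j/2}\|S\|.\tag{4}$$

Put $L=C\ell^{k/2}$. Call $u=(x_i)_{i\in I}$ *regular* if $|x_i|\le L\sqrt m$ for $i\in I$, and $\|T_J(u)\|\le L$ for all $J\subset I$ with $|J|\le k-2$. The regular points form a compact set. By (4) with $p=\ell$, a standard normal point is regular with probability at least $1-\delta$ when $C$ is large.

**Lemma 10.** (i) Let $I$ be a proper subset of $[k]$. Outside an event of probability $\lesssim\delta$, a standard normal $x=(x_i)_{i\in I}$ is regular and satisfies
$$|T_I(x')-T_I(x)|\lesssim|x'-x|\qquad\text{for all regular }x'.$$

(ii) Outside an event of probability $\lesssim\delta$, a standard normal $x=(x_i)_{i\in[k]}$ is regular and satisfies
$$|q(x')-q(x)-\nabla q(x)^\top(x'-x)|\lesssim|x'-x|^2\qquad\text{for all regular }x'.$$

*Proof.* If $|x'-x|\le1$, both estimates follow by multilinear expansion around the regular point $x$. Every coefficient that occurs has at least two legs and norm at most $L$.

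Distances between regular points are at most $CL\sqrt m$. It therefore suffices to treat $\rho/2\le|x'-x|\le\rho$ for each of $O(\ell)$ dyadic numbers $\rho\ge1$, and then take a union bound. We use Gaussian concentration in the following form. If $S$ lies in the ball of radius $a$ about $0$, then
$$\sup_{v\in S}|v^\top G|\le\omega(S)+Ca\sqrt\ell\tag{5}$$
with probability at least $1-\delta$, provided $0\in S$.

(i) We use induction on $|I|$, the empty set being trivial. Write $I=I_0\cup\{i\}$ and $x=(u,z)$, where $z=x_i$. Then
$$T_I(x')-T_I(x)=T_{I_0}(u')[z'-z]+(T_{I_0}(u')-T_{I_0}(u))[z].$$
The first term has norm at most $L|z'-z|$.

For the second term, fix $u$ satisfying the induction hypothesis. Let $\theta$ be a tensor on the legs outside $I$, and define
$$w(u',\theta)=(T_{I_0}(u')-T_{I_0}(u))[\theta]\in\mathbb R^m,$$
$$D=\{(u',\theta):u'\text{ regular},\ |u'-u|\le\rho,\ |\theta|\le\rho\}.$$
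On $D$ we have $|w|\le2L\rho$.

Replace $(u',\theta)$ by $(u'+tG,\theta+t\Gamma)$, where $\Gamma$ is an independent standard normal tensor. For nonempty $J\subset I_0$, put $S_J=T_{I_0\setminus J}(u')[G_J]$, with the legs in $J$ contracted against the corresponding blocks of $G$. The increment of $w$ is $\xi+\zeta$, where
$$\xi=t\,(T_{I_0}(u')-T_{I_0}(u))[\Gamma]+\sum_Jt^{|J|}S_J[\theta],\qquad \zeta=\sum_Jt^{|J|+1}S_J[\Gamma].$$

The first term of $\xi$ has mean square $t^2|T_{I_0}(u')-T_{I_0}(u)|^2\lesssim t^2\rho^2$ by induction. Also,
$$\mathrm E|S_J[\theta]|^2=|T_{I_0\setminus J}(u')[\theta]|^2\le L^2\rho^2 .$$
Each $S_J[\Gamma]$ is the image of $\Gamma$ under an unfolding of $S_J$, and $\mathrm E\|S_J\|\lesssim1$ by (4). By (3), Lemma 9 applies with $a\lesssim\rho$ and $b\lesssim1$. Hence $\omega(w(D))\lesssim\rho^2$.

The vector $z$ is independent of $u$. By (5), except with probability $\delta$,
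$$\sup_{u'}|(T_{I_0}(u')-T_{I_0}(u))[z]|=\rho^{-1}\sup_D z^\top w\lesssim\rho .$$
This completes the induction.

(ii) Write $I=[k-1]$, $x=(u,z)$ and $f=T_I$, so that $q(x)=z^\top f(u)$. Fix $u$ satisfying (i) for all subsets of $I$, and put
$$w(u')=f(u')-f(u)-\sum_{i\in I}T_{I\setminus\{i\}}(u)[u_i'-u_i].$$
The remainder to be estimated is
$$z^\top w(u')+(z'-z)^\top(f(u')-f(u)).$$
Its second term is $\lesssim\rho^2$ by (i).

Let $D$ be the set of regular $u'$ with $|u'-u|\le\rho$. By (i) and regularity, $|w|\lesssim\rho$ on $D$. Moreover, $w(u'+tG)-w(u')=\xi+\zeta$ with
$$\xi=t\sum_{i\in I}(T_{I\setminus\{i\}}(u')-T_{I\setminus\{i\}}(u))[G_i],\qquad \zeta=\sum_{J\subset I,\ |J|\ge2}t^{|J|}T_{I\setminus J}(u')[G_J].$$
Part (i) gives $\mathrm E|\xi|\lesssim t\rho$. In each term of $\zeta$, choose one $j\in J$. That term is $t^{|J|}MG_j$, where $M$ is a matrix independent of $G_j$ and $\mathrm E\|M\|\lesssim1$ by (4). Lemma 9 gives $\omega(w(D))\lesssim\rho^2$, and (5) bounds $|z^\top w(u')|$ uniformly on $D$. □

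### 4.3 Extension to the whole space

We use the following theorem of Wells (1973); see also Azagra, Le Gruyer & Mudarra (2018). Let $A\subset\mathbb R^m$, $M>0$, $\tau:A\to\mathbb R$ and $g:A\to\mathbb R^m$. Suppose that, for all $y,y'\in A$,
$$\tau(y')\le\tau(y)+\tfrac12(g(y)+g(y'))^\top(y'-y)+\tfrac M4|y'-y|^2-\tfrac1{4M}|g(y')-g(y)|^2 .$$
Then there is $\sigma$ on $\mathbb R^m$ with $[\sigma]\le M$ and $(\sigma,\nabla\sigma)=(\tau,g)$ on $A$. The hypothesis holds with $M=5M_0$ whenever
$$|g(y')-g(y)|\le M_0|y'-y|,\qquad |\tau(y')-\tau(y)-g(y)^\top(y'-y)|\le M_0|y'-y|^2\tag{6}$$
for all $y,y'\in A$.

*Proof of Theorem 3.* Consider (ii). By Lemma 5, either assumption gives $\|H_k(\tau)\|\le C$ for $2\le k\le K$. We prove (6), with $g=\nabla\tau$ and $M_0\lesssim1$, on a set whose complement has measure $\lesssim\delta$. The conditions (6) are additive and ignore affine terms. We may therefore assume that $\tau=\langle T,\mathrm{He}_k\rangle$ with $T\in S^k$ and $\|T\|\le1$.

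By Lemma 10, the multilinear form $q$ satisfies (6), with constant $\lesssim1$, on a set $\widetilde A\subset(\mathbb R^m)^k$ whose complement has measure $\lesssim\delta$. Put $\iota y=k^{-1/2}(y,\dots,y)$. Let $\eta$ be standard normal on the orthogonal complement of the range of $\iota$. By (1),
$$\mathrm E\,q(\iota y+\eta)=k^{-k/2}\tau(y).$$
Define
$$A=\{y:\mathrm P[\iota y+\eta\notin\widetilde A]\le9^{-k}/8\}.$$
Its complement has measure $\lesssim\delta$ by Markov's inequality.

For a scalar or vector polynomial $p(\eta)$ of degree at most $k$, hypercontractivity gives $\mathrm E|p|^4\le9^k(\mathrm E|p|^2)^2$. Consequently
$$\mathrm P[|p|>s]\le9^{-k}/4\quad\Longrightarrow\quad\mathrm E|p|^2\le2s^2 .$$
For $y,y'\in A$, apply this to the gradient difference and to the Taylor remainder of $q$ between $\iota y+\eta$ and $\iota y'+\eta$. Taking expectations proves (6) for $\tau$ on $A$, and Wells's theorem gives $\sigma$.

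For (i), treat each Hermite component of $f$ in the same way. A component of degree $j$ has a coefficient tensor with $j+1$ legs, bounded by Lemma 5. Use Lemma 10(i), leaving the output leg free. This shows that $f$ has Lipschitz constant $\lesssim1$ on a set whose complement has measure $\lesssim\delta$. Kirszbraun's theorem extends it.

Finally, run the argument with $c(\delta/m)^2$ in place of $\delta$, where $c=c(K)$ is small. The exceptional measure is then at most $\delta$. □

*Proof of Proposition 8 for general $K$.* Apply Theorem 3(ii) to $\tau=\sum_k\langle T_k,\mathrm{He}_k\rangle/k!$, for which $H(\tau)=T$. The Hessians of $\sigma$ and $\tau$ agree almost everywhere on the set where their gradients agree. Since $|T_k|\le\sqrt m$, we have $\mathrm E|\nabla^2\tau|^4\le Cm^2$. Hence
$$\mathrm E\|\nabla^2\sigma-\nabla^2\tau\|^2\le C\sqrt\delta\,\big(m+\log^C(m/\delta)\big).$$
Take $\delta=cm^{-4}$ with $c=c(K)$ small. Lemma 5 gives $\|H(\sigma)-T\|\le1/8$. □

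## 5 Three-dimensional interaction

We now prove Proposition 8 for $K=3$ with an absolute constant. A cubic polynomial has a Hessian that is linear in the argument. We confine a log-concave distribution to the convex set where this Hessian is bounded, tilt it by the cubic, and use its Brenier potential. All constants in this section are absolute.

### 5.1 A density with a barrier

Let $T\in S^3$ with $\|T\|\le1$. Fix a small constant $\epsilon>0$, and let $0\le s\le\epsilon^3$. Put
$$A(z)=sT[z],\qquad B(z)=\mathrm{diag}(A(z),-A(z))=\sum_iz_iB_i .$$
The symmetry of $T$ gives
$$\sum_iB_i^2\preceq s^2I,\qquad |B(v)|^2\le2s^2|v|^2,\qquad A(z)v=A(v)z .$$

On the open convex set $\Omega=\{z:\|A(z)\|<1\}$, define
$$U=-4\log\det(I-B)-2\,\mathrm{tr}B^2,\qquad V=\frac{|z|^2}2-\frac\epsilon6z^\top A(z)z+U-b^\top z .$$
The function $U$ is nonnegative and convex, because $U=4\,\mathrm{tr}f(A)$ for the convex function $f(a)=-\log(1-a^2)-a^2$. With $R=(I-B)^{-1}$,
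$$\nabla^2U[v,v]=4\,\mathrm{tr}(B(v)RB(v)R)-4|B(v)|^2,\tag{7}$$
$$\nabla^2V=I-\epsilon A(z)+\nabla^2U\succeq(1-\epsilon)I .$$

Let $Z$ have density proportional to $e^{-V}$ on $\Omega$. We choose $b$ so that $\mathrm EZ=0$. This $b$ is the unique minimizer of the logarithmic Laplace transform, which is strictly convex and coercive because $0\in\Omega$. The Brascamp–Lieb inequality $\mathrm{Cov}(Z)\preceq\mathrm E(\nabla^2V)^{-1}$ gives $\mathrm{Cov}(Z)\preceq2I$.

The density has Gaussian decay and contains the factor $\det(I-B)^4$. The functions $\det(I-B)\nabla V$ and $\det(I-B)^2\nabla^2V$ are polynomials. These facts justify the integrations by parts below, with no boundary terms.

Let $W(z)$ be the operator $N\mapsto RNR$ on $2m\times2m$ matrices. It satisfies $W\succeq1/4$. For a random matrix $N$, put $\|N\|_W^2=\mathrm E\langle N,W(Z)N\rangle$. Let $w$ be the operator norm of $\mathrm EW(Z)$.

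**Lemma 11.** For every linear matrix-valued function $N(z)=\sum_iz_iN_i$, there is a constant matrix $N_*$ with
$$\|N(Z)-N_*\|_W^2\le2\sum_i\|N_i\|_W^2 .$$

The proof is in the Appendix.

**Lemma 12.** If $\epsilon$ is small enough, then for $|\theta|=1$ and $|M|=1$,
$$\mathrm E\nabla^2U[\theta,\theta]\le Cs^3,\qquad \mathrm E\nabla^2U[MZ,MZ]\le Cs^2 .$$

*Proof.* In Lemma 11 we have $\mathrm EN(Z)=0$, so $|N_*|\le2\|N(Z)-N_*\|_W$. Since $w\ge1/4$, it follows that
$$\|N(Z)\|_W\le(1+2\sqrt w)\sqrt{2w}\Big(\sum_i|N_i|^2\Big)^{1/2}\le6w\Big(\sum_i|N_i|^2\Big)^{1/2}.\tag{8}$$

Now let $N$ be a constant matrix with $|N|=1$, and write
$$N=(I-B)N(I-B)+BN+NB-BNB .$$
Because $\mathrm EB(Z)=0$, the first term has squared $W$-norm
$$1+\mathrm E\langle BN,NB\rangle\le1+2s^2 .$$
By (8), both $\|BN\|_W$ and $\|NB\|_W$ are at most $6ws$. Right multiplication by $B$ is a symmetric contraction commuting with $W$, so $\|BNB\|_W\le6ws$ as well. Taking the supremum over $N$ gives
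$$\sqrt w\le1+s^2+18sw .\tag{9}$$

For small $\epsilon$, inequality (9) excludes $w=4$. Both $b$ and $w$ are continuous in $s\in[0,\epsilon^3]$ by dominated convergence, since $e^{-V}$ and $We^{-V}$ extend continuously by zero outside $\Omega$. At $s=0$ we have $w=1$. Hence $w<4$ throughout, and (9) improves this to $w\le1+Cs$.

The first assertion now follows from (7). The second follows from (7) and (8), applied to $N(z)=B(Mz)$, for which $\sum_i|N_i|^2\le2s^2$. □

From now on, put $s=\epsilon^3$ and $\alpha=\epsilon s$. Note that $s^3\le\alpha^2$. For a unit vector $\theta$, write $Z_\theta=\theta^\top Z$, and similarly for other vectors. Put $\Sigma=\mathrm{Cov}(Z)$.

Since $\mathrm EA(Z)=0$ and $\mathrm EA(Z)^2\preceq2s^2I$, the Brascamp–Lieb inequality gives
$$\Sigma\preceq\mathrm E(I-\epsilon A(Z))^{-1}\preceq(1+4\alpha^2)I .$$
Integration by parts and Lemma 12 give
$$\mathrm E(\partial_\theta V)^2=\mathrm E\partial_\theta^2V\le1+C\alpha^2,\qquad\mathrm E[Z_\theta\partial_\theta V]=1 .\tag{10}$$
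Expanding $\mathrm E(Z_\theta-\partial_\theta V)^2\ge0$, we conclude that
$$\|\Sigma-I\|\le C\alpha^2,\qquad \mathrm E(Z_\theta-\partial_\theta V)^2\le C\alpha^2 .\tag{11}$$

### 5.2 The transport map

Write $Z=\nabla\varphi(Y)$ with $\varphi$ convex, and put
$$\Phi=\nabla^2\varphi(Y),\qquad J=\Phi-I,\qquad F=Z-Y .$$
Caffarelli's theorem (2000) says that the Brenier map from the standard normal law to a $c$-strongly log-concave law is $c^{-1/2}$-Lipschitz. Thus $0\preceq\Phi\preceq(1+\epsilon)I$.

**Lemma 13.** $\mathrm EJ^2\preceq C\alpha^2I$ and $\mathrm{Cov}(F)\preceq C\alpha^2I$.

*Proof.* Gaussian integration by parts and (11) give
$$\mathrm E\,\theta^\top\Phi\theta=\mathrm E[Y_\theta Z_\theta]\le1+C\alpha^2 .$$
Both laws are absolutely continuous. Almost surely, $Y=\nabla\varphi^*(Z)$ and the Alexandrov Hessian of $\varphi^*$ at $Z$ is $\Phi^{-1}$ (McCann 1997, Section 4 and Appendix).

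On almost every line parallel to $\theta$, the function $\partial_\theta\varphi^*$ is nondecreasing. On that line the density of $Z$ is unimodal and vanishes at both ends. Integrate by parts, discard the nonnegative singular part of the derivative, and use (10). This gives
$$\mathrm E\,\theta^\top\Phi^{-1}\theta\le\mathrm E[Y_\theta\,\partial_\theta V(Z)]\le1+C\alpha^2 .$$
Since $\Phi+\Phi^{-1}-2I=J^2\Phi^{-1}\succeq J^2/2$, the first assertion follows. The second is the Gaussian Poincaré inequality. □

Let $M$ be symmetric with $|M|=1$. Define the centered variables
$$g=Z^\top MZ-\mathrm{tr}(M\Sigma),\qquad g_0=Y^\top MY-\mathrm{tr}M,\qquad D=\nabla V(Z)^\top MZ-\mathrm{tr}M .$$
The last one satisfies
$$\mathrm E[u(Z)D]=\mathrm E[\nabla u(Z)^\top MZ]\tag{12}$$
for the functions $u$ used below.

**Lemma 14.** $\mathrm E(g-D)^2\le C\epsilon$ and $\mathrm E(g-g_0)^2\le C\epsilon$.

*Proof.* By (11), (12) and Lemma 12,
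$$\mathrm E[gD]=2\mathrm E|MZ|^2=2+O(\alpha^2),\qquad \mathrm ED^2=|M|^2+\mathrm E\nabla^2V[MZ,MZ]\le2+C\epsilon .$$
As a function of $Y$, the variable $g$ has gradient $2\Phi MZ$. The mean of this gradient is $2\mathrm E[JMZ]$, which has norm $O(\alpha)$ by Lemma 13. The Hermite expansion gives $\mathrm{Var}\,g\le\frac12\mathrm E|\nabla g|^2+\frac12|\mathrm E\nabla g|^2$. Therefore
$$0\le\mathrm E(g-D)^2\le2\mathrm E|\Phi MZ|^2-2+C\epsilon .$$
Since $\|\Phi\|\le1+\epsilon$, this proves the first assertion. It also shows that $\mathrm E|\Phi MZ|^2\ge1-C\epsilon$.

For $0\le t\le1+\epsilon$ we have $(t-1)^2\le1+4\epsilon-t^2$. Hence
$$\mathrm E|JMZ|^2\le(1+4\epsilon)\mathrm E|MZ|^2-\mathrm E|\Phi MZ|^2\le C\epsilon .$$
The gradient of $g-g_0$ is $2JMZ+2MF$. The Gaussian Poincaré inequality and Lemma 13 give the second assertion. □

### 5.3 The third Hermite coefficient

*Proof of Proposition 8 for $K=3$.* Let $T=T_3$ in the construction above. We compute $\mathrm E[Z_\theta g]$ in two ways.

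First put $\zeta=Z_\theta-\partial_\theta V$. Integration by parts gives $\mathrm E[g\,\partial_\theta V]=2\theta^\top M\,\mathrm EZ=0$. By (11), (12) and Lemma 14,
$$\begin{aligned}
\mathrm E[Z_\theta g]=\mathrm E[\zeta g]&=\mathrm E[\zeta D]+O(\alpha\sqrt\epsilon)\\
&=\epsilon\,\mathrm E[Z^\top A(\theta)MZ]-\mathrm E\nabla^2U[\theta,MZ]+O(\alpha\sqrt\epsilon).
\end{aligned}$$
The first term is $\alpha T[\theta,M]+O(\alpha^3)$. The second is $O(s^{5/2})$ by Lemma 12 and the Cauchy–Schwarz inequality for the positive semidefinite form $\nabla^2U$. Thus
$$\mathrm E[Z_\theta g]=\alpha T[\theta,M]+O(\alpha\sqrt\epsilon).\tag{13}$$

Next write $Z_\theta=Y_\theta+F_\theta$. Gaussian integration by parts and Lemma 13 give
$$\mathrm E[Y_\theta g]=2\mathrm E[\theta^\top JMZ]=2\mathrm E[\theta^\top JMY]+O(\alpha^2)=2H_3(\varphi)[\theta,M]+O(\alpha^2).$$
Lemmas 13 and 14 give
$$\mathrm E[F_\theta g]=\mathrm E[F_\theta g_0]+O(\alpha\sqrt\epsilon)=H_3(\varphi)[\theta,M]+O(\alpha\sqrt\epsilon).$$
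Compare their sum with (13), and take the supremum over $\theta$ and $M$. Both tensors are symmetric, so
$$\|3H_3(\varphi)-\alpha T\|\le C\alpha\sqrt\epsilon .$$

Fix $\epsilon$ so that $C\sqrt\epsilon\le1/8$. Let $\sigma$ be $3\varphi/\alpha$ plus the quadratic form that makes $H_2(\sigma)=T_2$. Then $\|H(\sigma)-(T_2,T_3)\|\le1/8$, and $[\sigma]\le1+12/\alpha$, an absolute constant. □

## 6 Discussion

For small cumulants, the cost of interaction in a gradient model is read from the singular values of a few matrices. For the third cumulant the cost is determined up to absolute constants. For orders four and higher a power of $\log m$ remains between our bounds, and we do not know whether it is necessary. The method of Section 5 does not apply there, because the set where the Hessian is bounded is no longer convex.

Iterating Proposition 8 shows that every $T\in S^3$ equals $H_3(\sigma)$ for some $\sigma$ with $[\sigma]\le C\|T\|$. This is the coefficient theorem of Lust-Piquard & Pisier (1991) for symmetric tensors, with the added requirement that the bounded matrix function be a Hessian. By Proposition 4(i), $\sigma$ cannot be chosen linearly with such a bound. Bourgain & Brezis (2003) found the same phenomenon for bounded solutions of the divergence equation.

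Our potentials come from existence theorems. Whether they can be evaluated in time polynomial in $m$ is left open.

## A The weighted Poincaré inequality

*Proof of Lemma 11.* Put $\mathsf W=We^{-V}$, and identify $W$ with $R\otimes R$. Define
$$\Theta_{ij}=-\partial_j(\mathsf W^{-1}\partial_i\mathsf W)=\partial_{ij}V-B_iRB_jR\otimes I-I\otimes B_iRB_jR .$$
We first prove that, for all matrices $\xi_1,\dots,\xi_m$,
$$\sum_{i,j}\langle\Theta_{ij}\xi_i,\mathsf W\xi_j\rangle\ge\frac12\sum_i\langle\xi_i,\mathsf W\xi_i\rangle .\tag{14}$$

Put $\eta_i=\mathsf W^{1/2}\xi_i$, $\widetilde B_i=R^{1/2}B_iR^{1/2}$ and $\Xi_{abcd}=\sum_i(\widetilde B_i)_{ab}(\eta_i)_{cd}$. Write $V=V_0-4\log\det(I-B)$. For small $\epsilon$,
$$\nabla^2V_0\succeq(1-\epsilon-8s^2)I\succeq I/2,$$
so $V_0$ contributes at least the right side of (14). The determinant contributes
$$4\sum_{i,j}\mathrm{tr}(\widetilde B_i\widetilde B_j)\langle\eta_i,\eta_j\rangle=4|\Xi|^2 .$$
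The first of the two subtracted terms is
$$\sum_{i,j}\langle\eta_j,\widetilde B_i\widetilde B_j\eta_i\rangle=\sum_{a,b,c,d}\Xi_{abcd}\,\Xi_{bcad}\le|\Xi|^2 .$$
The second is bounded in the same way after transposing the $\eta_i$. This proves (14).

Let $\Omega'$ be a smooth bounded convex domain whose closure lies in $\Omega$. Choose $N_*$ so that $\int_{\Omega'}\mathsf W(N-N_*)=0$. Solve the Neumann problem
$$\mathcal Lu:=-\mathsf W^{-1}\sum_i\partial_i(\mathsf W\partial_iu)=N-N_*,\qquad \partial_nu=0\quad\text{on }\partial\Omega' .$$
A solution exists by the Lax–Milgram theorem. It is smooth up to the boundary, because the principal part of $\mathcal L$ is the scalar operator $-\Delta$.

Integrate by parts twice, and differentiate the boundary condition tangentially. With $n$ the outer unit normal, we obtain
$$\int_{\Omega'}\langle\mathcal Lu,\mathsf W\mathcal Lu\rangle=\sum_{i,j}\int_{\Omega'}\Big(\langle\partial_{ij}u,\mathsf W\partial_{ij}u\rangle+\langle\Theta_{ij}\partial_iu,\mathsf W\partial_ju\rangle\Big)+\sum_{i,j}\int_{\partial\Omega'}\partial_jn_i\,\langle\partial_iu,\mathsf W\partial_ju\rangle .$$
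The boundary term is nonnegative by convexity. Denote the left side by $E$. By (14),
$$\sum_i\int_{\Omega'}\langle\partial_iu,\mathsf W\partial_iu\rangle\le2E .$$
One further integration by parts gives
$$E=\sum_i\int_{\Omega'}\langle N_i,\mathsf W\partial_iu\rangle\le\Big(2E\sum_i\int_{\Omega'}\langle N_i,\mathsf WN_i\rangle\Big)^{1/2}.$$
This is the required inequality on $\Omega'$. All moments of $\mathsf W$ on $\Omega$ are finite. As $\Omega'$ increases to $\Omega$, the matrix $N_*$ and both sides of the inequality converge. □

## References

[1] Akbas, E. and Sra, S. (2026). Preprint on the matrix Spencer conjecture (cited from memory).

[2] Ambrosio, L., Bruè, E. and Trevisan, D. (2018). Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces, *Adv. Math.*, **339**, 426–452.

[3] Azagra, D., Le Gruyer, E. and Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *J. Funct. Anal.*, **274**, 3003–3032.

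[4] Bourgain, J. and Brezis, H. (2003). On the equation div $Y=f$ and application to control of phases, *J. Amer. Math. Soc.*, **16**, 393–426.

[5] Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, **22**, 366–389.

[6] Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities, *Comm. Math. Phys.*, **214**, 547–563.

[7] Cordero-Erausquin, D. (2019). On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities, *Adv. Math.*, **351**, 96–116.

[8] Cortés Oyarce, B. and Petrache, M. (2026). Sectional curvature of the Fisher–Rao metric: Gaussian models, exponential families and Gaussian mixtures, arXiv:2612.04621.

[9] Haagerup, U. and Musat, M. (2007). On the best constants in noncommutative Khintchine-type inequalities, *J. Funct. Anal.*, **250**, 588–624.

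[10] Kothari, P. K. and Steinhardt, J. (2017). Better agnostic clustering via relaxed tensor norms, arXiv:1711.07465.

[11] Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses, *Ann. Probab.*, **34**, 2315–2331.

[12] Lust-Piquard, F. and Pisier, G. (1991). Non commutative Khintchine and Paley inequalities, *Ark. Mat.*, **29**, 241–260.

[13] McCann, R. J. (1997). A convexity principle for interacting gases, *Adv. Math.*, **128**, 153–179.

[14] Sei, T. (2006). Parametric modeling based on the gradient maps of convex functions, Technical Report METR 2006–51, The University of Tokyo.

[15] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.*, **12**, 389–434.

[16] Vershynin, R. (2018). *High-Dimensional Probability*, Cambridge University Press.

[17] Wells, J. C. (1973). Differentiable functions on Banach spaces with Lipschitz derivatives, *J. Differential Geom.*, **8**, 135–152.

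[18] Zhang, X. (2016). A multi-dimensional central limit bound and its application to the Euler approximation of Lévy SDEs, arXiv:1609.08037.
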